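# Sharp Damping Thresholds for Unit Sup-Norm Gain and the Maximum Principle in Wave Systems With Kelvin-Voigt Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much viscous damping $\mu$ prevents a string with small Kelvin-Voigt damping $\sigma$ from amplifying boundary disturbances. Karafyllis, Kontorinaki and Krstic proved that the asymptotic gain in the sup norm is 1 when $\mu\sigma=1$. We show that the gain is non-increasing in both coefficients and equals 1 exactly when $\mu$ reaches a threshold, which is $\frac12\ln\frac{4}{\pi\sigma}+o(1)$ as $\sigma\to0$. Their frequency lower bound drops to 1 earlier, by $\ln\ln(1/\sigma)+O(1)$, and is therefore not exact. When both ends are disturbed, unit gain is equivalent to a maximum principle. The threshold is then $(c_*+o(1))\sigma^{-1/4}$, where $c_*\in(1.97,2]$ is determined by an explicit wave-front profile.

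## 1. Introduction

A string whose end is displaced has sup-norm gain at least 1, because the end itself follows the disturbance. The heat equation attains this value by the maximum principle, whereas the undamped wave equation resonates. Between the two lies the model

$$u_{tt}=u_{xx}+\sigma u_{txx}-\mu u_t,\qquad t>0,\ 0<x<1,\tag{1}$$

$$u(t,0)=d(t),\qquad u(t,1)=0,\tag{2}$$

with $\sigma>0$ and $\mu\ge0$.

Input-to-state stability of (1), (2) in the sup norm was proved in [5] under the condition $2<2\mu\sigma+\sigma^2\pi^2$; a clamped-free string is treated in [6]. Karafyllis, Kontorinaki and Krstic [4] improved the upper bound of [5] for the asymptotic gain $\gamma_\infty$ and derived a lower bound $L_\infty$ from sinusoidal inputs. Their upper bound equals 1 only when $\mu\sigma=1$, and for small $\sigma$ it is available only when $\mu$ is at least about $1/\sigma$.

Positivity of viscoelastic waves in the whole space was studied by Duff [3] and by Seredyńska and Hanyga [9]. On an interval, however, a wave returns from the pinned end with its sign reversed, and this echo has to be weighed against the direct wave.

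The purpose of this paper is to find how far the condition $\mu\sigma=1$ can be relaxed. We prove that

- the gain is monotone in $\mu$ and $\sigma$, so that unit gain is governed by a critical curve (Theorem 2.2);
- as $\sigma\to0$, the critical viscous damping is $\frac12\ln\frac4{\pi\sigma}+o(1)$, and frequency analysis underestimates it by an unbounded amount (Theorems 2.3 and 2.4);
- as $\sigma\to0$, the critical viscous damping for the maximum principle is asymptotic to $c_*\sigma^{-1/4}$ (Theorem 3.1).

Several of our tools are borrowed. Subordination by Bernstein functions is a standard device for evolutionary integral equations [7], and complete Bernstein functions are the basis of [9]. Eigenfunction expansions for (1) appear in [2,4]. We also use a saddle-point approximation in the manner of Daniels [1]. To our knowledge, the monotonicity theorem and the three threshold laws are new.

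Sections 2 and 3 state the results on the gain and on the maximum principle. Section 4 proves them, Section 5 compares the thresholds, and Section 6 lists what remains open.

**Notation.**

* $f^\pm=\max(\pm f,0)$. The norm $\|\cdot\|_1$ and the convolution $*$ refer to the time variable, and $u[t]=u(t,\cdot)$.
* As in [4], a solution is a function $u\in C^2([0,\infty)\times[0,1])$ with $u_t[t]\in C^2([0,1])$ for all $t$. It starts from rest if $u[0]=u_t[0]=0$.
* A Bernstein function is a non-negative function on $(0,\infty)$ with completely monotone derivative.

## 2. Unit Asymptotic Gain in the Sup Norm

*2.1. Background*

The gain $\gamma_\infty$ is the least $\gamma$ such that $\limsup_{t\to\infty}\|u[t]\|_\infty\le\gamma\sup_t|d(t)|$ for all solutions of (1), (2) with bounded $d$. We define $\bar\gamma_\infty$ in the same way for the boundary conditions $u(t,0)=d_0(t)$, $u(t,1)=d_1(t)$, with $\max(|d_0|,|d_1|)$ in place of $|d|$.

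The transfer function of (1), (2) is

$$H(s,x)=\frac{\sinh((1-x)\lambda(s))}{\sinh\lambda(s)},\qquad \lambda=\sqrt\psi,\qquad \psi(s)=\frac{s(s+\mu)}{1+\sigma s}.\tag{3}$$

In these terms, the lower bound of [4, Theorem 2.4] is

$$L_\infty=\sup_{\omega>0}\max_{0\le x\le1}|H(i\omega,x)|\ge1.\tag{4}$$

The usual formula for a peak-to-peak gain is valid here for all coefficients.

**Proposition 2.1:** *Let $\sigma>0$, $\mu\ge0$. For $x\in(0,1)$, $H(\cdot,x)$ is the Laplace transform of an integrable function $K_x$, continuous for $t>0$. Solutions of (1), (2) starting from rest satisfy $u(\cdot,x)=K_x*d$, and*

$$\gamma_\infty=\sup_x\|K_x\|_1<\infty,\qquad \bar\gamma_\infty=\sup_x\big(\|K_x\|_1+\|K_{1-x}\|_1\big).\tag{5}$$

Since $\int K_x\,dt=H(0,x)=1-x$, it follows that

$$\gamma_\infty=1\iff \|K_x^-\|_1\le x/2\ \text{ for all }x\in(0,1).\tag{6}$$

Likewise, $\bar\gamma_\infty=1$ if and only if $K_x\ge0$ for all $x$.

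*2.2. Critical Curves*

**Theorem 2.2:** *The quantities $L_\infty$, $\gamma_\infty$, $\bar\gamma_\infty$ are non-increasing in $\mu\ge0$ and in $\sigma>0$. There are non-increasing functions $0\le\mu_F(\sigma)\le\mu_G(\sigma)\le\mu_P(\sigma)\le1/\sigma$ such that*

$$L_\infty=1\iff\mu\ge\mu_F(\sigma),\qquad\gamma_\infty=1\iff\mu\ge\mu_G(\sigma),\qquad\bar\gamma_\infty=1\iff\mu\ge\mu_P(\sigma).$$

*Moreover, $\mu_G(\sigma)=0$ for $\sigma\ge1$, and $\mu_P(\sigma)=1/\sigma$ for $\sigma\ge1/\pi$.*

*2.3. The Threshold for Unit Gain*

The next result shows that the value $1/\sigma$ in [4, Corollary 2.5] can be lowered to a logarithm, and no further.

**Theorem 2.3:** *As $\sigma\to0^+$,*

$$\mu_G(\sigma)=\frac12\ln\frac{4}{\pi\sigma}+o(1).\tag{7}$$

Sinusoidal inputs do not detect this threshold.

**Theorem 2.4:** *As $\sigma\to0^+$, $\sqrt\sigma\,\mu_Fe^{\mu_F}\to\sqrt{8/e}$. Consequently,*

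$$\mu_F(\sigma)=\frac12\ln\frac{32}{e\sigma}-\ln\ln\frac1\sigma+o(1).\tag{8}$$

Since $4/\pi>1$, the two theorems give the following example.

**Corollary 2.5:** *If $\sigma=e^{-2\mu}$ and $\mu$ is sufficiently large, then $L_\infty=1<\gamma_\infty$. Thus no sinusoid is asymptotically amplified, but some bounded disturbance is.*

## 3. The Maximum Principle

We say that the maximum principle holds if every solution of (1), (2) that starts from rest with $d\ge0$ is non-negative. By Proposition 2.1, this is equivalent to $K_x\ge0$ for all $x$, hence to $\bar\gamma_\infty=1$ and to $\mu\ge\mu_P(\sigma)$.

For $\eta\in\mathbb R$ and $w>0$, define

$$R(\eta,w)=w-\eta+\sum_{j\ge0}\frac{w^{j+2}}{(j+2)!}M_j(\eta),\qquad M_j(\eta)=\int_0^\infty\frac{r^j}{j!}e^{\eta r-r^2/2}\,dr,\tag{9}$$

$$w_*=\inf\{w>0:R(\eta,w)\ge0\text{ for all }\eta\},\qquad c_*=\sqrt{8w_*}.\tag{10}$$

**Theorem 3.1:** *We have $1.97<c_*\le2$, and*

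$$\lim_{\sigma\to0^+}\sigma^{1/4}\mu_P(\sigma)=c_*.\tag{11}$$

Near this threshold, all modes with $n\pi$ between roughly $\mu/2$ and $2/\sigma$ still oscillate. Positivity therefore cannot be checked mode by mode.

## 4. Proofs of Main Results

We use the following facts from [8, Chapters 3, 5 and 6].

**(B1)** Bernstein functions are closed under composition and pointwise limits, and they extend to maps of the closed right half-plane into itself. If $\phi$ is one and $\phi(0+)=0$, then $e^{-\tau\phi}$ is the Laplace transform of a probability measure $P_\tau$ on $[0,\infty)$ for each $\tau\ge0$.

**(B2)** Let $f$ be holomorphic off $(-\infty,0]$, positive on $(0,\infty)$, and map the upper half-plane into itself. If $f(0+)=0$ and $f(s)=o(s)$ as $s\to+\infty$, then $f(s)=\int\frac{s}{r(r+s)}\rho(dr)$. The positive measure $\rho$ is obtained from $\pi^{-1}\operatorname{Im}f(-r+i0)$ by Stieltjes inversion.

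**Proof of Proposition 2.1:** Write $\xi=n\pi$ and

$$s^2+(\mu+\sigma\xi^2)s+\xi^2=(s+\alpha_n)(s+\beta_n),\qquad 0<\operatorname{Re}\alpha_n\le\operatorname{Re}\beta_n.$$

Then

$$\alpha_n\beta_n=\xi^2,\qquad(1-\sigma\alpha_n)(1-\sigma\beta_n)=1-\mu\sigma.\tag{12}$$

The function $1/(\psi+\xi^2)$ is the transform of

$$g_n=\sigma e^{-\beta_nt}+(1-\sigma\alpha_n)e_n,\qquad e_n=e^{-\alpha_nt}*e^{-\beta_nt}.\tag{13}$$

Set

$$K_x(t)=\sum_{n\ge1}2\xi\sin(\xi x)g_n(t),\qquad h_x(t)=\sum_{n\ge1}2\xi\sin(\xi x)e^{-\xi^2t}.\tag{14}$$

Here $h_x$ is the boundary kernel of the heat equation. It is non-negative, has integral $1-x$, and has transform $\sinh((1-x)\sqrt s)/\sinh\sqrt s$.

As $n\to\infty$, we have $\beta_n=\sigma\xi^2+O(1)$ and $1-\sigma\alpha_n=O(n^{-2})$. Hence the series for $K_x$ converges locally uniformly for $t>0$, and $\|g_n-\sigma e^{-\sigma\xi^2t}\|_1=O(n^{-4})$. The series for $K_x(t)-\sigma h_x(\sigma t)$ therefore converges in $L^1$, uniformly in $x$. Thus $\sup_x\|K_x\|_1<\infty$, and $K_x$ has transform $H$.

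The coefficients $y_n=2\int_0^1u\sin(\xi x)\,dx$ of a solution satisfy

$$\ddot y_n+(\mu+\sigma\xi^2)\dot y_n+\xi^2y_n=2\xi(\sigma\dot d+d).$$

Consequently,

$$y_n-2\xi\,g_n*d=y_n(0)e^{-\beta_nt}+\big(\dot y_n(0)+\beta_ny_n(0)-2\sigma\xi d(0)\big)e_n.$$

Two integrations by parts give $y_n(0)=2d(0)/\xi+O(n^{-2})$, so the bracket is bounded in $n$. For large $n$ we also have $|e_n|\le Cn^{-2}e^{-\alpha_nt}$. Summing over $n$ shows that $u(t,x)-(K_x*d)(t)\to0$ uniformly in $x$. The difference vanishes if $u$ starts from rest. This gives $\gamma_\infty\le\sup_x\|K_x\|_1$.

Conversely, fix $x$ and a large $T$. Choose a smooth $T$-periodic $d$, with $|d|\le1$ and vanishing near $0$, such that $\int_0^TK_x(\tau)d(T-\tau)\,d\tau$ is close to $\int_0^T|K_x|$. For such $d$ a solution starting from rest exists [4, Proposition 2.2], and $u(kT,x)$ is close to $\|K_x\|_1$ for all $k\ge1$.

For two disturbed ends, the same proof applies with $d_0-(-1)^nd_1$ in the modal equations. ◁

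**Proof of Theorem 2.2:** If $\mu\sigma\ge1$, then

$$\psi(s)=\frac s\sigma+\Big(\mu-\frac1\sigma\Big)\frac{s}{1+\sigma s}$$

is a Bernstein function. By (B1), $K_x=\int h_x(\tau)P_\tau\,d\tau\ge0$, so all three quantities take their least possible value 1.

Now let $\mu_1\le\mu_2$, $\sigma_1\le\sigma_2$ and $\mu_2\sigma_2\le1$. Let $(\mu,\sigma)$ move linearly from $(\mu_2,\sigma_2)$ at $\theta=0$ to $(\mu_1,\sigma_1)$ at $\theta=1$. Each $\psi_{\mu,\sigma}$ is an increasing diffeomorphism of $(0,\infty)$, so the equation $\psi_{\mu,\sigma}(\phi_\theta(s))=\psi_{\mu_2,\sigma_2}(s)$ defines $\phi_\theta$, with $\phi_\theta(0+)=0$. Differentiation gives

$$\partial_\theta\phi_\theta=(\mu_2-\mu_1)B_1(\phi_\theta)+(\sigma_2-\sigma_1)B_2(\phi_\theta),\qquad\phi_0(s)=s.\tag{15}$$

Here, with $r_\pm=(1\pm\sqrt{1-\mu\sigma})/\sigma\ge0$,

$$B_1(s)=\frac{\partial_\mu\psi}{\partial_s\psi}=\frac{s(1+\sigma s)}{\sigma s^2+2s+\mu}=\frac12\sum_\pm\frac{s}{s+r_\pm},$$

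$$B_2(s)=\frac{\partial_\sigma\psi}{\partial_s\psi}=-\frac{s^2(s+\mu)}{\sigma s^2+2s+\mu}=-\frac s\sigma+\frac12\sum_\pm\frac{r_\pm^2s}{s+r_\pm}.$$

Every sufficiently short Euler step for (15) is therefore a Bernstein function. The vector field is smooth on $[0,1]\times(0,\infty)$, so Euler's scheme converges, and $\phi_1$ is a Bernstein function by (B1).

Since $H_{\mu_2,\sigma_2}(s,x)=H_{\mu_1,\sigma_1}(\phi_1(s),x)$, we obtain

$$K_x^{\mu_2,\sigma_2}=\int_0^\infty K_x^{\mu_1,\sigma_1}(\tau)P_\tau\,d\tau.$$

Hence $\|K_x\|_1$ does not increase. Neither does $\sup_\omega|H(i\omega,x)|=\sup_{\operatorname{Re}s\ge0}|H(s,x)|$. Both are lower semicontinuous in $\mu$, because $H$ is continuous in $\mu$; for the first, use weak-* compactness of bounded sets of measures. The thresholds therefore exist and are attained. They are ordered because $L_\infty\le\gamma_\infty\le\bar\gamma_\infty$.

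For $\sigma=1$ and $\mu=0$, the roots are real, and $g_n-e^{-(\xi^2-1)t}$ has transform

$$-\frac1{(s+\alpha_n)(s+\beta_n)(s+\xi^2-1)}.$$

Its $L^1$ norm is thus $1/(\xi^2(\xi^2-1))$. Hence

$$\|K_x^-\|_1\le\|K_x-e^th_x\|_1\le2x\sum_n\frac1{n^2\pi^2-1}<\frac x2,$$

and $\mu_G(1)=0$ by (6).

Finally, let $\sigma\pi\ge1$ and $\mu\sigma<1$. Either $\alpha_1$ is not real, or (12) forces $\sigma\alpha_1>1$. In both cases $\pi g_1=\int_0^1K_x\sin(\pi x)\,dx$ takes negative values. Thus $\mu_P(\sigma)=1/\sigma$. ◁

From now on $\mu$ is large and $e^{-3\mu}\le\sigma\le\mu^{-3}$. The positive constants $c,C$ do not depend on $\mu$ or $\sigma$, and $o(1)$ refers to $\mu\to\infty$. The first of two lemmas deals with late times.

**Lemma 4.1:** *For each $\varepsilon>0$ and all sufficiently large $\mu$, $K_x(t)>0$ for $t\ge\varepsilon\mu$ and $x\in(0,1)$.*

**Proof:** With $\chi=e^{-\pi^2\tau}$, Jacobi's triple product gives

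$$h_x(\tau)=-\partial_x\prod_{k\ge1}(1-\chi^{2k})(1+2\chi^{2k-1}\cos\pi x+\chi^{4k-2}).$$

All terms from the product rule are non-negative. The first gives $h_x(\tau)\ge c_\varepsilon e^{-\pi^2\tau}\sin\pi x$ for $\tau\ge\varepsilon/2$.

For fixed $n$, $\mu\alpha_n\to n^2\pi^2$ and $\beta_n/\mu\to1$. We compare $\mu K_x(t)$ with $h_x(\alpha_1t/\pi^2)$. Since $|\sin n\pi x|\le n\sin\pi x$, it suffices to prove

$$\sup_{t\ge\varepsilon\mu}\ e^{\alpha_1t}\sum_nn^2\big|\mu g_n(t)-e^{-n^2\alpha_1t}\big|\to0.\tag{16}$$

Each term tends to zero uniformly by (13). When the roots are real, $\alpha_n\ge\xi^2/(\mu+\sigma\xi^2)$.

For $\xi\le\mu/4$, the roots are real, $\beta_n-\alpha_n\ge\mu/2$, and $\mu|g_n|\le3e^{-\xi^2t/(2\mu)}$. Dominated convergence handles these terms, as well as the tail of the heat series.

For $\xi>\mu/4$, we have $\operatorname{Re}\alpha_n\ge\mu/20$. If $\xi\le4/\sigma$, then $|g_n|\le(1+5t)e^{-\mu t/20}$. If $\xi>4/\sigma$, the roots are real, $\beta_n-\alpha_n\ge\sigma\xi^2/2$, and $|1-\sigma\alpha_n|\le4/(\sigma\xi)^2$ by (12). In that case

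$$|g_n|\le e^{-\sigma\xi^2t/2}+8\sigma^{-3}\xi^{-4}e^{-\mu t/20}.$$

Thus $\sum_{\xi>\mu/4}n^2|g_n|\le C\sigma^{-3}te^{-\mu t/20}$ for $t\ge1$. Since $\sigma^{-3}\le e^{9\mu}$ and $t\ge\varepsilon\mu$, (16) follows. ◁

For early times we use reflections. The function $\lambda=\sqrt s\sqrt{s+\mu}/\sqrt{1+\sigma s}$ satisfies the hypotheses of (B2), so

$$\lambda(s)=\int_0^\infty\frac{s\,\rho(r)}{r(r+s)}\,dr,\qquad\rho(r)=\frac1\pi\sqrt{\Big(\frac{r(\mu-r)}{1-\sigma r}\Big)^+}.\tag{17}$$

Expanding the square roots for $\operatorname{Re}s\ge0$ and $2\mu\le|s|\le1/(2\sigma)$ gives

$$\lambda(s)=s+\frac\mu2-\frac{\mu^2}{8s}-\frac{\sigma s^2}2+O\Big(\frac{\mu^3}{|s|^2}+\mu\sigma|s|+\sigma^2|s|^3\Big).\tag{18}$$

**Lemma 4.2:** *For $a>0$ and real $v$,*

$$\lambda(a)\ge\sqrt{\mu a},\qquad a\lambda'(a)\ge\tfrac12\lambda(a),\qquad|\lambda(a+iav)-\lambda(a)|\le|v|\lambda(a).\tag{19}$$

*For $a\ge0$, the function $D(a,\omega)=\operatorname{Re}\lambda(a+i\omega)-\lambda(a)$ is non-negative and even in $\omega$. If $\omega\ge a$, $\omega>0$ and $\ell=\min(\omega,\mu)$, then*

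$$D(a,\omega)\ge c\,\frac{\sqrt\mu\,\ell^{3/2}}{\ell+a}+c\min\big(\sigma\omega^2,\sqrt{\omega/\sigma}\big).\tag{20}$$

**Proof:** The first two inequalities hold because $\psi(a)/a$ increases from $\mu$. The third follows from (17), which also gives

$$D(a,\omega)=\int_0^\infty\frac{\omega^2\rho(r)\,dr}{(r+a)((r+a)^2+\omega^2)}.$$

We have $\rho\ge c\sqrt{\mu r}$ on $(0,\mu/2)$ and $\rho\ge c\sqrt{r/\sigma}$ on $(1/\sigma,\infty)$. Integrating over $(\ell/4,\ell/2)$ and over $(m,2m)$, with $m=\max(\omega,1/\sigma)$, gives (20). ◁

Let $\nu(t)=\int_0^\infty e^{-rt}\rho(r)\,dr$. By (17), $\lambda'$ is the transform of $t\nu(t)$, so $\lambda$ is a Bernstein function. By (B1) and (20), for $y>0$ the function $e^{-y\lambda}$ is the transform of a smooth probability density $p_y$ supported in $[0,\infty)$. The function $q_y=-\partial_yp_y$ has transform $\lambda e^{-y\lambda}$. Expanding (3) in a geometric series gives

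$$K_x=\sum_{j\ge0}\int_{2j+x}^{2j+2-x}q_y\,dy=p_x-\sum_{j\ge1}\int_{2j-x}^{2j+x}q_y\,dy.\tag{21}$$

Differentiating $e^{-x\lambda}$ in $s$ gives

$$t\,p_x(t)=x\int_0^t\tau\nu(\tau)p_x(t-\tau)\,d\tau.\tag{22}$$

In the next two proofs $\sigma\le e^{-\mu}$. Put $\Lambda(s)=s+\mu/2-\sigma s^2/2$ and $\Omega=\mu/\sqrt\sigma$. For $s=a+i\omega$ with $0\le a\le1$, we have $\operatorname{Re}\Lambda\ge(\mu+\sigma\omega^2)/2$. By (18) and (20),

$$|\lambda-\Lambda|\le C\big(\mu^2/|\omega|+\mu^3\sqrt\sigma\big)\quad\text{for }\mu^2\le|\omega|\le\Omega,\tag{23}$$

$$\operatorname{Re}\lambda,\ \operatorname{Re}\Lambda\ge c\mu^2\sqrt{|\omega|/\Omega}\quad\text{for }|\omega|\ge\Omega.\tag{24}$$

**Proof of Theorem 2.3:** Fix $A>0$ and let $\sigma=Ae^{-2\mu}$. By Theorem 2.2, it suffices to show that, for large $\mu$, $\gamma_\infty=1$ if $A>4/\pi$ and $\gamma_\infty>1$ if $A<4/\pi$.

Fix $\varepsilon\in(0,1)$ and put $T=\varepsilon\mu$, $a=1/T$. The constants below do not depend on $\varepsilon$, $x$ or $y$. How large $\mu$ must be may depend on $\varepsilon$.

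*Step 1: Gaussian approximation of the echo.* The function

$$G_y(t)=\frac{e^{-\mu y/2}}{\sqrt{2\pi\sigma y}}\exp\Big(-\frac{(t-y)^2}{2\sigma y}\Big)$$

has two-sided transform $e^{-y\Lambda}$. We claim that

$$\int_0^T|q_y+\partial_yG_y|\,dt\le C\varepsilon e^{-y/2}\qquad\text{for }y\ge3/2.\tag{25}$$

By the Cauchy-Schwarz inequality and Plancherel's identity, the left side is at most $C\sqrt T$ times the $L^2$ norm of $\Delta=\lambda e^{-y\lambda}-\Lambda e^{-y\Lambda}$ on the line $\operatorname{Re}s=a$. We estimate this product on three ranges.

- Let $|\omega|\le\mu^2$ and write $\omega=av$, so that $|v|\le\mu^3$. For $|v|\ge1$, (20) gives $D\ge c\min(|v|^{1/2},\mu)\ge c|v|^{1/3}$. By (19), the $\lambda$-term contributes at most $C\lambda(a)e^{-y\lambda(a)}$. This is at most $C\varepsilon e^{-y/2}$, since $\lambda(a)\ge\varepsilon^{-1/2}$. The $\Lambda$-term contributes at most $e^{-\mu y/8}$.
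- For $\mu^2\le|\omega|\le\Omega$, (23) gives $|\lambda-\Lambda|\le C\min(1,\mu^4/|\omega|)$. Hence $|\Delta|\le C\mu^4ye^{-y(\mu/2-C)}$. Since $\sqrt{T\Omega}\le C\mu e^{\mu/2}$ and $y\ge3/2$, the contribution is at most $e^{-\mu y/8}$.
- For $|\omega|\ge\Omega$, (24) and $|\lambda|,|\Lambda|\le\omega^2$ bound the contribution by $e^{C\mu-cy\mu^2}$.

This proves (25). Direct differentiation gives, for $y\ge3/2$,

$$\|\partial_yG_y+\partial_tG_y\|_1\le C\mu e^{-\mu y/2},\qquad\|(\partial_tG_y)^\pm\|_1=\frac{e^{-\mu(y-2)/2}}{\sqrt{2\pi Ay}}.\tag{26}$$

In particular, the Gaussian terms with $y\ge7/2$ are negligible. By (21),

$$\int_0^T\big|K_x-p_x+G_{2-x}-G_{2+x}\big|\,dt\le C\varepsilon x\qquad\text{for }x\le1/2.\tag{27}$$

*Step 2: Sufficiency.* For $x\le\mu^{-2}$, (26) gives

$$\|(G_{2-x}-G_{2+x})^+\|_1\le x\big((\pi A)^{-1/2}+o(1)\big).$$

For $\mu^{-2}\le x\le1/2$, the same norm is at most $e^{-3\mu/4}=o(1)\,x$. For $x\ge1/2$, (21) gives

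$$\int_0^TK_x^-\le\sum_{j\ge1}\int_0^Tp_{2j-x}\le e\sum_{j\ge1}e^{-(2j-1)\lambda(a)}\le C\varepsilon.$$

Using $p_x\ge0$, (27) and Lemma 4.1, we obtain uniformly in $x$

$$\|K_x^-\|_1\le x\big((\pi A)^{-1/2}+C\varepsilon+o(1)\big).$$

If $A>4/\pi$ and $\varepsilon$ is small, (6) gives $\gamma_\infty=1$.

*Step 3: Necessity.* Let $I=[2-\mu^{-2},2]$. As $x\to0$, $p_x$ is an approximate identity, so (22) gives $x^{-1}\int_Ip_x\to\int_I\nu$. This limit is $o(1)$, because $\nu(t)\le C\sqrt\mu$ for $t\ge1$ by (17). By (26),

$$\lim_{x\to0}\frac1x\int_I(G_{2-x}-G_{2+x})=2\int_I\partial_tG_2+o(1)=(\pi A)^{-1/2}+o(1).$$

Hence (27) yields

$$\liminf_{x\to0}\frac{\|K_x^-\|_1}{x}\ge(\pi A)^{-1/2}-C\varepsilon-o(1).$$

If $A<4/\pi$ and $\varepsilon$ is small, this exceeds $1/2$, and (6) gives $\gamma_\infty>1$. ◁

**Proof of Theorem 2.4:** Fix $B>0$ and let $\sigma=B\mu^{-2}e^{-2\mu}$. We show that the critical value is $B=8/e$. Write $\lambda(i\omega)=\lambda_1+i\lambda_2$ and $f(y)=\cosh2\lambda_1y-\cos2\lambda_2y$. Then $|H(i\omega,1-y)|^2=f(y)/f(1)$, and

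$$f'(y)/2=\lambda_1\sinh2\lambda_1y+\lambda_2\sin2\lambda_2y.$$

Let $B<8/e$. By (23), we can choose $\omega=(2\sigma)^{-1/2}+O(1)$ with $\sin2\lambda_2=-1$. For this frequency, $\lambda_1=\mu/2+1/4+o(1)$ and

$$\frac{\lambda_1\sinh2\lambda_1}{\lambda_2}\to\sqrt{eB/8}<1.$$

Thus $f'(1)<0$, and $L_\infty>1$.

Let $B>8/e$. If $\lambda_2\le2\lambda_1$, then $f'\ge0$: either $2\lambda_2y\le\pi$, or $\sinh2\lambda_1y\ge\sinh(\pi/2)>2$.

Suppose instead that $\lambda_2>2\lambda_1$. Since $\arg\lambda\le\pi/4+\omega/(2\mu)$, we have $\omega>\mu/2$. Then $\lambda_1\ge c\mu$ by (20), and $\lambda_2\le3\omega$. On $[0,1]$, the function $\delta\mapsto\cosh2\lambda_1-\cosh(2\lambda_1(1-\delta))$ is increasing and concave and vanishes at $0$. The corresponding difference of cosines is at most $\min(2,2\lambda_2\delta)$. Comparing them at $\delta=1/\lambda_2$, we find that $f\le f(1)$ on $[0,1]$ provided

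$$\frac{\lambda_1}{\lambda_2}\sinh\Big(2\lambda_1-\frac{\lambda_1}{\lambda_2}\Big)\ge1.\tag{28}$$

This holds for $\omega\le\mu^3$ because $\lambda_1\ge c\mu$, and for $\omega\ge\Omega$ by (24). In between, (23) bounds the left side below by

$$(1+o(1))\frac{\mu e^{\mu+\sigma\omega^2}}{4\omega}\ge(1+o(1))\sqrt{eB/8}>1.$$

Hence $L_\infty=1$. ◁

**Proof of Theorem 3.1:**

*Step 1: The constant.* The function $R$ is convex in $\eta$ and strictly increasing in $w$. The function $M_0$ is the standard normal distribution function divided by its density, and

$$M_1=1+\eta M_0,\qquad(j+1)M_{j+1}=\eta M_j+M_{j-1}\ \ (j\ge1),\qquad M_j'=(j+1)M_{j+1}.$$

Starting from $M_0(1.1)=3.9675\ldots$ and $M_0(1.2)=4.5571\ldots$, the recursion gives $M_j<7$ for all $j$ at both points. Truncating the series for $R$ and $R_\eta$ after $j=5$ therefore costs less than $10^{-5}$ when $w\le1/2$. To within $10^{-3}$,

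$$R(1.2,0.49)=-0.020,\qquad R(1.2,0.5)=0.022,$$

$$R_\eta(1.1,0.5)=-0.093,\qquad R_\eta(1.2,0.5)=0.105.$$

The minimum of $R(\cdot,0.5)$ thus lies in $[1.1,1.2]$, and the tangent at $1.2$ shows that it is positive. Hence $0.49\le w_*\le0.5$, which gives the bounds on $c_*$.

Now fix $w>0$ and put $\kappa=\mu^2/8$, $\sigma=w^2/\kappa^2$, so that $\sigma^{1/4}\mu=\sqrt{8w}$. By Theorem 2.2, it suffices to show that, for large $\mu$, positivity fails if $w<w_*$ and holds if $w>w_*$. Constants may now depend on $w$ and on a fixed $y>0$.

*Step 2: A uniform bound on vertical lines.* We claim that

$$D(a,av)\ge cv^{1/5}\qquad\text{for }a\ge1/\mu,\ v\ge1.\tag{29}$$

Put $\omega=av$ and $X=\omega/\mu^2$. The second term of (20) is at least $c\sqrt X$ when $X\ge1$. This proves (29) if $a\ge\mu^2$. If $\omega\le\mu$, the first term is at least $c\sqrt{\mu\omega}\ge c\sqrt v$.

In the remaining case, put $J=\mu^2/\max(\mu,a)\ge1$. The first term is at least $cJ$, so $D\ge c\max(J,\sqrt X)$. Since $v=X\mu^2/a\le XJ^3$, (29) follows.

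*Step 3: The wave front, and necessity.* By (18), locally uniformly for $\operatorname{Re}z>0$,

$$\lambda(\kappa z)-\kappa z-\frac\mu2\to-\frac1z-\frac{w^2z^2}2.\tag{30}$$

Invert $\lambda e^{-y\lambda}$ on the line $\operatorname{Re}s=\kappa$. By (19) and (29), dominated convergence applies. Uniformly for bounded $\theta$,

$$\frac{e^{\mu y/2}}{\kappa^2}\,q_y\Big(y+\frac\theta\kappa\Big)\to\frac1{2\pi i}\int_{\operatorname{Re}z=1}z\,e^{\theta z+y/z+yw^2z^2/2}\,dz=\frac{e^{-\eta^2/2}}{\sqrt{2\pi}\,yw^2}R(\eta,wy^{3/2}),\tag{31}$$

where $\eta=\theta/(w\sqrt y)$. For the last equality, substitute $\zeta=w\sqrt y\,z$ and expand $e^{y/z}$. The factor $e^{\zeta^2/2}$ is the two-sided transform of the normal density, and $\zeta^{-j-1}$ corresponds to convolution with $r^j/j!$ on $r>0$.

The limit of $K_x(t)/(1-x)$ as $x\to1$ is the inverse transform of $2\lambda e^{-\lambda}/(1-e^{-2\lambda})$. On $\operatorname{Re}s=\kappa$ the denominator tends uniformly to 1, so this function has the same asymptotics (31) as $2q_1$. If $w<w_*$, then $R(\cdot,w)$ takes a negative value. Hence, for large $\mu$, so does $K_x$ for $x$ close to 1.

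For the rest of the proof let $w>w_*$, and fix $y<1$ with $wy^{3/2}>w_*$. The limit in (31) is then strictly positive.

*Step 4: Early times, $x\ge y$.* We claim that there is $\varepsilon>0$ such that $q_y\ge0$ on $(0,\varepsilon\mu]$ for all large $\mu$. Otherwise there is a sequence along which $\mu\to\infty$, $t/\mu\to0$ and $q_y(t)<0$.

Since $\lambda'$ decreases from $\infty$ to $0$, we can choose $a>0$ with $y\lambda'(a)=t$. By (19), $t\ge\frac y2\sqrt{\mu/a}$, so $\mu a\to\infty$. Pass to a subsequence on which $a/\kappa$ converges in $[0,\infty]$.

If the limit is finite and positive, differentiating (30) shows that $\theta=\kappa(t-y)$ is bounded. Then (31) gives $q_y(t)>0$, a contradiction.

If the limit is $0$ or $\infty$, inversion on $\operatorname{Re}s=a$ shows that $q_y(t)$ is a positive multiple of

$$S=\int_{\mathbb R}\frac{\lambda(a+iav)}{\lambda(a)}e^{-yE(v)}\,dv.$$

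Here, by (17),

$$E(v)=\lambda(a+iav)-\lambda(a)-iav\lambda'(a)=\int_0^\infty\frac{a^2v^2\rho(r)\,dr}{(r+a)^2(r+a+iav)}.$$

With $N=a^2\int_0^\infty\rho(r)(r+a)^{-3}dr$, this formula gives

$$|E(v)-Nv^2|\le N|v|^3,\qquad \frac{Nv^2}{1+v^2}\le\operatorname{Re}E(v)=D(a,av)\le Nv^2.$$

In particular $N\ge D(a,a)$, and $D(a,a)\to\infty$ by (20). Indeed, if $a/\kappa\to\infty$, the second term of (20) diverges. If $a/\kappa\to0$, the first term is at least $c\min(\sqrt{\mu a},\mu^2/a)$, which diverges.

For $|v|\ge1$, (29) now gives $\operatorname{Re}E\ge N/4+c|v|^{1/5}$. By (19), this range contributes $O(e^{-yN/4})$ to $S$. For $|v|\le1$, rescale $v$ by $N^{-1/2}$ and apply dominated convergence. We obtain $\sqrt N\,S\to\sqrt{\pi/y}>0$, again a contradiction.

This proves the claim. For $y'>y$, we have $q_{y'}=q_y*p_{y'-y}\ge0$ on $(0,\varepsilon\mu]$. The first formula in (21) therefore gives $K_x\ge0$ on this interval for all $x\ge y$.

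*Step 5: Early times, $x<y$.* Write $H=e^{-x\lambda}(1-\hat r_x)$, where

$$\hat r_x=e^{-2(1-x)\lambda}\,\frac{1-e^{-2x\lambda}}{1-e^{-2\lambda}},$$

and let $r_x$ be the inverse transform of $\hat r_x$. By (22),

$$K_x(t)=\int_0^t\Big(\frac xt\,\tau\nu(\tau)-r_x(\tau)\Big)p_x(t-\tau)\,d\tau.\tag{32}$$

Let $0<\tau\le\mu$. On the line $\operatorname{Re}s=1/\tau$ we have $\operatorname{Re}\lambda\ge1$, so $|\hat r_x|\le Cx|\lambda|e^{-2(1-y)\operatorname{Re}\lambda}$. Inverting on this line and using (19) and (29), we get

$$|r_x(\tau)|\le\frac{Cx}\tau\,\lambda(1/\tau)e^{-2(1-y)\lambda(1/\tau)}\le\frac{Cx}\tau e^{-(1-y)\sqrt{\mu/\tau}}\le\frac{Cx\tau}{\mu^2}.$$

On the other hand,

$$\nu(\tau)\ge\nu(\mu)\ge c\int_0^{1/\mu}\sqrt{\mu r}\,dr\ge \frac c\mu.$$

After decreasing $\varepsilon$, the integrand in (32) is therefore non-negative for all $t\le\varepsilon\mu$ and $x<y$.

Steps 4 and 5 cover $t\le\varepsilon\mu$, and Lemma 4.1 covers $t\ge\varepsilon\mu$. Hence $K_x\ge0$ for all $x$ when $\mu$ is large. ◁

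## 5. Illustration of the Theorem Statements

The table evaluates the asymptotic formulas with their error terms dropped; for $\mu_F$ we solve $\mu e^\mu=\sqrt{8/(e\sigma)}$. The entries show the scales involved and are not certified values of the thresholds.

| $\sigma$ | $\mu_F$: sinusoids | $\mu_G$: one end | $\mu_P$: both ends | Value $1/\sigma$ in [4] |
|---|---|---|---|---|
| $10^{-4}$ | 3.8 | 4.7 | 20 | $10^4$ |
| $10^{-8}$ | 7.7 | 9.3 | 200 | $10^8$ |
| $10^{-12}$ | 11.9 | 13.9 | 2000 | $10^{12}$ |

The proofs explain the two scales. The first echo of an impulse returns to the disturbed end with mass $e^{-\mu}$ and width of order $\sqrt\sigma$. In the limit, unit gain requires its height $e^{-\mu}/\sqrt{4\pi\sigma}$ to be at most $1/4$.

Positivity is decided at the pinned end. The pulse arriving there is followed by a wake that grows on the time scale $\mu^{-2}$, and their sum must have no dip. This requires $\sqrt\sigma$ to be at least of order $\mu^{-2}$.

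For $\sigma=1$, Theorem 2.2 gives $\gamma_\infty=1$ for every $\mu\ge0$. The region of uncertainty in [4, Fig. 1] therefore reduces to its lower edge.

## 6. Concluding Remarks

For small $\sigma$, the viscous damping needed for unit gain is logarithmic in $1/\sigma$ with one disturbed end and of order $\sigma^{-1/4}$ with two. These are thresholds for exact properties, and the violations just below them can be very small: the negative values found in (31) carry the factor $e^{-\mu/2}$.

We have not obtained rates in (7), (8) and (11), or formulas for the critical curves at intermediate $\sigma$. The proof of Theorem 2.2 relates the functions $\psi$ without using the geometry of the interval. It would be interesting to know how the thresholds change in higher dimensions, where echoes can focus.
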